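\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fltl}{\textrm{\textit{f}LTL}\xspace}
\newcommand{\U}{\mathrel{\mathsf{U}}}
\newcommand{\fU}[1]{\mathrel{\mathsf{U}^{\ge #1}}}
\newcommand{\X}{\operatorname{\mathsf{X}}}
\newcommand{\F}{\operatorname{\mathsf{F}}}
\newcommand{\G}{\operatorname{\mathsf{G}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\eff}{\mathit{eff}}
\newcommand{\val}{\mathit{val}}
\newcommand{\exc}{\mathit{exc}}
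\newcommand{\fin}{\mathit{end}}
\newcommand{\valid}{\mathit{valid}}
\newcommand{\good}{\mathit{good}}
\newcommand{\tick}{\mathit{tick}}

\title{Frequency Linear-time Temporal Logic on Markov Chains:\\
Approximation and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that a finite Markov chain satisfies a formula of
frequency linear-time temporal logic, with negation and arbitrary nesting of the
frequency until. One algorithm approximates it to any precision, provided that
the bottom components of the chain are aperiodic and that the algorithm is told
which targets of untils have probability zero in which of them. This information
is not needed if the targets are LTL formulas. Without it, approximation on
aperiodic chains is exactly as hard as the halting problem. On arbitrary chains,
it is exactly as hard as the second Turing jump. For each fixed chain and
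formula, the probability is nevertheless a polynomial-time computable real.
Finally, the logic has no convergence law on random finite words.
\end{abstract}

\section{Introduction}

Bollig, Decker, and Leucker \cite{BDL12} extended LTL by a \emph{frequency
until} $\phi \fU{r} \psi$. It requires $\phi$ at a fraction of at least $r$ of
the positions before some occurrence of the \emph{target} $\psi$. Satisfiability
of the resulting logic \fltl is undecidable \cite{BDL20}. Frequency requirements
are most natural for systems that fail at random, but this result has led work
on such systems to replace the frequency until by a long-run operator
\cite{FK15,FKK15}. Indeed, the reduction in \cite{BDL20} also shows that one
cannot decide whether a Markov chain satisfies a formula with positive
probability. It leaves open whether the probability can be computed to a given
precision. We answer this question for the full logic.

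There are exactly two obstacles: periodicity of a bottom component of the chain,
and targets that have probability zero in such a component. If the bottom
components are aperiodic and these targets are known, then the probability can
be approximated (Theorem~\ref{thm:approx}). If they are not known, the problem
has the degree of the halting problem, already for a fair coin. Admitting
periodic components raises the degree by exactly one jump
(Theorem~\ref{thm:degree}). Both obstacles amount to finitely many bits per
instance: for any fixed chain and formula, the probability can be computed up to
$2^{-k}$ in time polynomial in $k$ (Theorem~\ref{thm:ptime}). We also construct
a formula whose probability on uniformly random words of length $n$ oscillates
between $0$ and $1$ (Theorem~\ref{thm:limit}).

The main difficulty is nesting. The behaviour of $\phi \fU{r} \psi$ depends on
whether the long-run frequency of $\phi$ is below, at, or above $r$. If $\phi$
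itself contains frequency untils, we only have approximations of that frequency
and cannot make the comparison. Our algorithm works without making it.

\paragraph{Related work.}
Undecidability results for related logics are in \cite{BMM14,BM21}. Model
checking \fltl is decidable on flat Kripke structures \cite{DHLST17}. For the
long-run operator, Forejt and Kr\v{c}\'al \cite{FK15} compute probabilities in
Markov chains, and \cite{FKK15,PB20} treat decision processes. Other logics with
frequencies or accumulated weights have been checked on Markov chains in
restricted fragments \cite{THY11,BKKW14}. A single frequency until whose
arguments are letters is a reachability property of a probabilistic one-counter
automaton, a model analysed in \cite{EWY10}. We know of no earlier approximation
algorithm for nested frequency untils of unbounded scope. First-order logic, and
hence LTL, does have a convergence law on random words \cite{Lynch93}.

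Several of our tools come from elsewhere. Lemma~\ref{lem:types} adapts Loynes's
analysis of queues \cite{Loynes62} and the classical link between bounded ergodic
sums and coboundaries \cite{Schmidt77}. The maximal inequality is used to obtain
computable bounds as in \cite{AGT10}. Claim~\ref{claim:livsic} is a regularity
argument in the style of Liv\v{s}ic \cite{Livsic72}. Our encoding of counter
machines measures all counters up to one common position, which is the idea of
\cite{BDL20}. Obtaining oscillation from the largest pattern that occurs in a
random structure goes back to Kaufmann and Shelah \cite{KS85}.

\paragraph{Outline.}
Section~\ref{sec:logic} contains the definitions and the four theorems.
Sections~\ref{sec:approx} and~\ref{sec:ptime} prove the positive results.
Section~\ref{sec:degree} determines the degrees of undecidability, and
Section~\ref{sec:limit} deals with finite words.

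\section{Frequency Linear-Time Temporal Logic and Markov Chains}
\label{sec:logic}

\paragraph{Preliminaries.}
Positions of words are numbered from $0$. The \emph{shift} $\sigma$ deletes the
first letter of an infinite word. A property \emph{holds at position $i$} of $w$
if $\sigma^i(w)$ has it. We write $\ind_A$ for the indicator function of $A$,
$\emptyset'$ for the halting problem, and $\emptyset''$ for its Turing jump.

\paragraph{The Logic.}
Formulas over a finite alphabet $\Sigma$ are built from the letters
$a \in \Sigma$ with $\neg$, $\wedge$, $\X$, and the binary operators $\fU{r}$ for
rational $r \in [0,1]$. A word $w \in \Sigma^\omega$ satisfies $a$ if it starts
with $a$, and $\X\phi$ if $\sigma(w) \models \phi$. Boolean connectives have
their usual meaning, and
\[
w \models \phi \fU{r} \psi \quad\text{if}\quad
\exists j \in \N:\ \sigma^j(w) \models \psi \text{ and }
|\{i < j : \sigma^i(w) \models \phi\}| \ge r \cdot j\,.
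\]
We call such a $j$ a \emph{witness}. The classical until $\U$ is $\fU{1}$, and an
\emph{LTL formula} uses no other frequency. We let $\F\phi = \top \U \phi$ and
$\G\phi = \neg\F\neg\phi$. As $\phi \fU{0} \psi$ is equivalent to $\F\psi$, we
assume $r > 0$ throughout. The \emph{targets} of a formula are the right-hand
arguments of its untils, including the classical ones.

\paragraph{Markov Chains.}
A \emph{Markov chain} $\M$ consists of a finite set $Q$ of states, a rational
stochastic matrix $P$, a rational initial distribution, and a labelling
$Q \to \Sigma$. It defines a probability measure $\Pr_\M$ on the set $Q^\omega$ of
\emph{runs} $x = x_0x_1\ldots$, and a measure $\Pr_s$ for each starting state $s$.
We identify a formula with the Borel set of runs whose label sequence satisfies
it.

A \emph{component} is a bottom strongly connected component. We call $\M$
\emph{aperiodic} if, in each component, the cycle lengths have greatest common
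divisor $1$. The \emph{fair coin} emits independent uniform letters from
$\{a,b\}$. The \emph{clocked coin} has the states and letters
$\{a,b\} \times \{0,1\}$ and the uniform initial distribution. Its first coordinate
is a fair coin, and its second coordinate alternates. It has period $2$.

For a component $C$ with stationary distribution $\nu_C$, let
$\mu_C = \sum_{s \in C} \nu_C(s) \Pr_s$. We use the following standard facts
about $\mu = \mu_C$, cf.\ \cite{Walters82}.
\begin{itemize}
\item[(E1)] The measure $\mu$ is $\sigma$-invariant and ergodic. For measurable
$g \ge 0$, the averages $\frac1n \sum_{i<n} g \circ \sigma^i$ tend to
$\int g\,d\mu \in [0,\infty]$ almost surely. In particular, an event of positive
measure almost surely holds at infinitely many positions.
\item[(E2)] For integrable $g \ge 0$, $L \ge 1$, and $\delta > 0$, we have
$\mu\bigl(\sup_{k \ge 1} \frac1k \sum_{i<k} g \circ \sigma^{iL} > \delta\bigr)
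\le \frac1\delta \int g\,d\mu$.
\item[(E3)] If $C$ is aperiodic, then
$\int (g \circ \sigma^n)\, h\,d\mu \to \int g\,d\mu \int h\,d\mu$ for all bounded
measurable complex functions $g$ and $h$.
\end{itemize}
A \emph{null pair} of $\M$ and a formula $\Phi$ is a pair $(C,\psi)$ of a
component and a target of $\Phi$ with $\mu_C(\psi) = 0$. It represents a form of
vacuity: inside $C$, the formula waits for something that almost surely never
happens.

For example, $\theta = a \fU{1/2} a$ says that, in some prefix, more than half of
the letters are $a$. For a coin showing $a$ with probability $p \in (0,1)$, this
has probability $\min(1,\frac{p}{1-p})$. The formula $\G\theta$ has the further
target $\neg\theta$, which yields a null pair iff $p \ge \frac12$. Its probability
jumps from $0$ to $1$ at $p = \frac12$.

\medskip

Our results are the following.

\begin{theorem}\label{thm:approx}
There is an algorithm that, given an aperiodic Markov chain $\M$, an \fltl
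formula $\Phi$, the set of their null pairs, and a rational $\epsilon > 0$,
returns a rational number within $\epsilon$ of $\Pr_\M(\Phi)$.
\end{theorem}

We do not claim a bound on its running time. For an LTL formula $\psi$, one can
decide whether $\mu_C(\psi) = 0$ \cite{CY95}. Thus:

\begin{corollary}\label{cor:approx}
For aperiodic $\M$, the number $\Pr_\M(\Phi)$ can be approximated from $\M$ and
$\Phi$ alone if each target of $\Phi$ is an LTL formula or has positive measure
in every component.
\end{corollary}

The corollary permits negation and any nesting of frequency untils in left-hand
arguments. The next theorem needs no hypothesis, but its algorithm depends on the
instance.

\begin{theorem}\label{thm:ptime}
For every Markov chain $\M$ and every \fltl formula $\Phi$, there is an algorithm
that, given $k$, returns a rational number within $2^{-k}$ of $\Pr_\M(\Phi)$ in
time polynomial in $k$.
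\end{theorem}

\begin{theorem}\label{thm:degree}
Consider two tasks, both with $\M$ and $\Phi$ as input: approximating
$\Pr_\M(\Phi)$ to a given precision, and deciding whether
$\Pr_\M(\Phi) \ge \lambda$ for a given rational $\lambda$.
\begin{itemize}
\item[(a)] For aperiodic chains, both are solvable with oracle $\emptyset'$.
Conversely, distinguishing probability $1$ from probability $0$ is
$\Sigma^0_1$-hard for the fair coin.
\item[(b)] For arbitrary chains, both are solvable with oracle $\emptyset''$.
Conversely, distinguishing probability $1$ from probability $0$ is
$\Pi^0_2$-hard for the clocked coin.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:limit}
There is an \fltl formula $\Phi$ over $\{a,b,\#\}$ such that the fraction $p_n$ of
words $w \in \{a,b\}^n$ with $w\#^\omega \models \Phi$ satisfies
$\liminf p_n = 0$ and $\limsup p_n = 1$.
\end{theorem}

\section{The Approximation Algorithm (Proof of Theorem~\ref{thm:approx})}
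\label{sec:approx}

Fix a Markov chain $\M$, for now not necessarily aperiodic. Let $\kappa$ be the
largest of the numbers $1/\nu_C(s)$, so that $\Pr_s \le \kappa\mu_C$ whenever
$s \in C$. Let $\tau_m$ be the maximum, over $s \in Q$, of the probability under
$\Pr_s$ that $x_m$ lies in no component. These rational numbers are computable,
and $\tau_m$ decays exponentially.

\subsection{The Four Types of an Until}

With a formula $\theta = \phi \fU{r} \psi$, we associate the following functions
on runs:
\[
f = \ind_\phi - r, \qquad
B_j = \sum_{i<j} f \circ \sigma^i, \qquad
H_n = \max\{B_j : j \le n,\ \psi \text{ holds at } j\}, \qquad
H = \sup_n H_n\,.
\]
Here, $\max\emptyset = -\infty$. We call $B_j$ the \emph{balance} at $j$. Let $W$ be
the least witness, with $W = \infty$ if there is none. All balances are multiples
of $1/q$, where $q$ is the denominator of $r$. Hence a finite supremum $H$ is
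attained, and $\theta$ holds iff $H \ge 0$ iff $W < \infty$. Splitting off the
first position gives
\begin{align}\label{eq:rec}
H = \begin{cases}
\max(0,\, f + H \circ \sigma) & \text{if $\psi$ holds at position $0$,}\\
f + H \circ \sigma & \text{otherwise.}
\end{cases}
\end{align}
We also note that
\begin{align}\label{eq:late}
m + n < W(x) < \infty \quad\text{implies that $\sigma^m(x)$ satisfies}\quad
H_n < \min(H,m)\,.
\end{align}
Indeed, for $y = \sigma^m(x)$, the premise gives $H_n(y) < -B_m(x) \le H(y)$, and
we always have $-B_m(x) \le m$.

\begin{lemma}\label{lem:types}
In each component $C$, the formula $\theta$ has exactly one of the following
types, where statements about $H$ hold $\mu_C$-almost surely:
\begin{description}
\item[null:] $\mu_C(\psi) = 0$ and $H = -\infty$;
\item[unbounded:] $H = +\infty$;
\item[descending:] $H$ is finite and $\mu_C(\phi) < r$;
\item[rigid:] $H$ is finite, $\mu_C(\phi) = r$, and $f = H - H \circ \sigma$.
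\end{description}
If $C$ is aperiodic and $r < 1$, then $\theta$ is not rigid.
\end{lemma}

\begin{proof}
Write $\mu = \mu_C$. If $\mu(\psi) = 0$, then $\psi$ almost surely holds nowhere.
Otherwise, $H > -\infty$ by (E1). By (\ref{eq:rec}), the event $H = +\infty$ is
shift-invariant, so its measure is $0$ or $1$.

It remains to consider the case that $H$ is finite. By (\ref{eq:rec}), the
function $D = H - f - H \circ \sigma$ is nonnegative, and
\[
\frac1n \sum_{i<n} D \circ \sigma^i
= \frac{H - H \circ \sigma^n}{n} - \frac{B_n}{n}\,.
\]
Since $H \circ \sigma^n$ has the same distribution as $H$, the first fraction on
the right tends to $0$ in probability. By (E1), we get
$\int D\,d\mu = r - \mu(\phi)$. Thus, either $\mu(\phi) < r$, or $\mu(\phi) = r$
and $D = 0$ almost surely.

Finally, suppose that $\theta$ is rigid, and let $g = e^{2\pi\mathrm{i}H}$. From
$H \circ \sigma = H - \ind_\phi + r$, we obtain
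$g \circ \sigma = e^{2\pi\mathrm{i}r} g$, and so
$\int (g \circ \sigma^n)\,\overline{g}\,d\mu = e^{2\pi\mathrm{i}rn}$. If $C$ is
aperiodic, this sequence converges by (E3). Then $r$ is an integer, i.e., $r = 1$.
\end{proof}

\subsection{From Horizons to Probabilities}

\paragraph{Idea of the Algorithm.}
For each until, we look for a horizon beyond which first witnesses are
improbable. There are two possible reasons why a horizon is large enough. Either
most runs have already found a witness, or the balance has fallen too far to
recover. Each reason has a finite certificate, and we search for both in
parallel. Lemma~\ref{lem:types} guarantees that one of them exists, even if the
frequency of $\phi$ is exactly $r$.

\medskip

An \emph{approximator} for an event $A \subseteq Q^\omega$ is a program that,
given a rational $\epsilon > 0$, returns a finite union $A'$ of cylinder sets with
$\Pr_s(A \mathbin{\triangle} A') \le \epsilon$ for all $s \in Q$. It makes
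$\Pr_\M(A)$ and all $\mu_C(A)$ computable reals, so that strict inequalities
between these numbers and other computable reals are semi-decidable.

Letters have approximators. From given approximators, we can construct those for
complements, intersections, and preimages under $\sigma$; for the latter, note
that $\Pr_s(\sigma^{-1}A) \le \max_t \Pr_t(A)$. Hence approximators for $\phi$ and
$\psi$ yield one for any explicitly given condition on their truth values at
finitely many positions. Examples are $W \le n$, $H_n < m$, and $B_n = v$.

A \emph{horizon procedure} for $\theta$ and $C$ is a program that, given
$m \in \N$ and a rational $\epsilon > 0$, returns an $n$ such that
\[
\mu_C\bigl(H_n < \min(H,m)\bigr) \le \epsilon\,.
\]

\begin{lemma}\label{lem:step}
From approximators for $\phi$ and $\psi$ and horizon procedures for
$\theta = \phi \fU{r} \psi$ and all components, one can construct an approximator
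for $\theta$.
\end{lemma}

\begin{proof}
By (\ref{eq:late}) and the Markov property, we have for every state $s$
\[
\Pr\nolimits_s(m+n < W < \infty) \le
\tau_m + \kappa \sum_C \mu_C\bigl(H_n < \min(H,m)\bigr)\,.
\]
Choose $m$ with $\tau_m \le \epsilon/3$. The terms of the sum do not increase
with $n$, so the horizon procedures provide an $n$ for which the second summand is
at most $\epsilon/3$. Return an $\epsilon/3$-approximation of the event
$W \le m+n$.
\end{proof}

\begin{lemma}\label{lem:search}
From approximators for $\phi$ and $\psi$, one can construct a program that is a
horizon procedure for $\theta$ and $C$ whenever $\theta$ is unbounded or
descending in $C$.
\end{lemma}

\begin{proof}
Write $\mu = \mu_C$. The program runs two searches in parallel, each of them
dovetailing semi-decidable conditions over all candidates.
\begin{description}
\item[Search 1:] Find $n$ with $\mu(H_n < m) < \epsilon$, and return it.
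\item[Search 2:] Find integers $j, L \ge 1$ and a rational $\delta \in (0,1]$ such
that, for $g = \max(0,\, B_L/L + 2\delta)$,
\[
\mu(H_j = -\infty) < \frac\epsilon2 \qquad\text{and}\qquad
\int g\,d\mu < \frac{\delta\epsilon}{2}\,.
\]
Return $n = \lceil (2L+j)/\delta \rceil$.
\end{description}
An answer of Search~1 is clearly correct. Consider an answer of Search~2. By
(E2), outside a set of measure less than $\epsilon$, we have $H_j > -\infty$ and
$\sum_{i<k} g \circ \sigma^{iL} \le \delta k$ for all $k$. The first property
gives $H_j \ge -j$. The second gives $B_{kL}/L + 2\delta k \le \delta k$, that is,
$B_{kL} \le -\delta kL$. As $|f| \le 1$, it follows that $B_t \le -\delta t + 2L$
for all $t$. For $t > n$, we obtain $B_t < -j \le H_j \le H_n$. Thus, $H_n = H$,
and the answer is correct.

If $\theta$ is unbounded, then $H_n \to \infty$ almost surely, and Search~1
terminates. If $\theta$ is descending, choose $\delta$ with
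$0 < 2\delta < r - \mu(\phi)$. By (E1), $g$ tends to $0$ almost surely as
$L \to \infty$. It is bounded by $3$, so its integral tends to $0$. Since also
$\mu(H_j = -\infty) \to 0$, Search~2 terminates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We construct approximators for all subformulas of $\Phi$ bottom-up. By
Lemma~\ref{lem:step}, we only need a horizon procedure for each subformula
$\theta = \phi \fU{r} \psi$ and each component $C$.
\begin{description}
\item[Case $(C,\psi)$ is a null pair:] Return $n = 0$.
\item[Case $(C,\psi)$ is not a null pair and $r = 1$:] The balance never increases,
so $H_n = H$ as soon as $H_n > -\infty$. Search for $n$ with
$\mu_C(H_n = -\infty) < \epsilon$. It exists by (E1).
\item[Case $(C,\psi)$ is not a null pair and $r < 1$:] As $C$ is aperiodic, $\theta$
is unbounded or descending by Lemma~\ref{lem:types}. Use Lemma~\ref{lem:search}.
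\qedhere
\end{description}
\end{proof}

\section{Fixed Chains and Formulas (Proof of Theorem~\ref{thm:ptime})}
\label{sec:ptime}

Let $\M$ be arbitrary. We show that every until that is not unbounded finds its
witness early or never, and then evaluate $\Phi$ on short prefixes.

A nonnegative sequence $(a_n)_{n \ge 1}$ is \emph{rapid} if there is an integer
$K \ge 1$ with $a_n \le K \cdot 2^{-n^{1/K}}$ for all $n$. Rapid sequences are
closed under finite sums, multiplication by polynomials, passing to the tail sums
$\sum_{m>n} a_m$, changing finitely many terms, and replacing $n$ by
$\lfloor \delta n^{\delta'} \rfloor$ for constants $\delta,\delta' > 0$.

\subsection{Witnesses Come Early}

Fix a component $C$ and write $\mu = \mu_C$. For a measurable function $g$ with
countably many values, let $e_n(g)$ be the least value of $\mu(g \ne g')$ over all
functions $g'$ of $x_0 \ldots x_n$. Since finite unions of cylinders approximate
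every event, $e_n(g)$ always tends to $0$. We call $g$ \emph{local} if $e_n(g)$ is
rapid. An event is local if its indicator function is.

\begin{lemma}\label{lem:conc}
If $A$ is a local event and $\delta > 0$, then
$\mu\bigl(\,\bigl|\sum_{i<n} \ind_A \circ \sigma^i - n\mu(A)\bigr| \ge \delta n\bigr)$
is rapid.
\end{lemma}

\begin{proof}
Let $L = \lfloor n^{1/3} \rfloor$, and let $A'$ be an event that depends on
$x_0 \ldots x_L$ and satisfies $\mu(A \mathbin{\triangle} A') = e_L(\ind_A)$. The
sum $Y = \sum_{i<n} \ind_{A'} \circ \sigma^i$ differs from the sum in the statement
with probability at most $n\,e_L(\ind_A)$, which is rapid. For large $n$, we have
$|\mu(A) - \mu(A')| \le \delta/2$. It thus suffices to bound
$\mu(|Y - n\mu(A')| \ge \delta n/2)$.

As $C$ is irreducible, every $u : C \to [0,1]$ can be written as
$u = \nu_C(u) + v - Pv$, where $\nu_C(u)$ is its mean and $v$ depends linearly on
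$u$. By telescoping, there is a constant $c_0$, depending only on $C$, such that
$|\sum_{i<m} (P^i u)(s) - m\,\nu_C(u)| \le c_0$ for all $u$, $m$, and $s$. We apply
this to $u(s) = \Pr_s(A')$.

Let $Y_k$ be the conditional expectation of $Y$ given $x_0 \ldots x_k$. The terms
of $Y$ with $i \le k-L$ are determined by this prefix. The terms with
$k-L < i < k$ contribute between $0$ and $L$. The terms with $i \ge k$ contribute
$\max(0,n-k)\,\mu(A')$, up to an error of at most $c_0$. Hence the martingale
$n\mu(A'), Y_0, \ldots, Y_{n+L-1} = Y$ has $n+L$ increments of absolute value at
most $L + 2c_0 + 2$. Azuma's inequality bounds the probability in question by
\[
2\exp\Bigl(-\frac{\delta^2 n^2}{8(n+L)(L+2c_0+2)^2}\Bigr)\,,
\]
which is rapid.
\end{proof}

\begin{lemma}\label{lem:early}
Suppose that $\phi$ and $\psi$ are local and that $\theta = \phi \fU{r} \psi$ is
not unbounded in $C$. Then $\mu(H_n < H)$ is rapid.
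\end{lemma}

\begin{proof}
If $\theta$ is null, the probability is $0$.

Suppose that $\theta$ is descending, and let $\delta = (r - \mu(\phi))/2$. We apply
Lemma~\ref{lem:conc} to $\phi$ and to $\psi$, where $\mu(\psi) > 0$. Outside a set
of rapid measure, $B_t \le -\delta t$ for all $t > n$, and $\psi$ holds at some
position $j \le \delta n$. Then $H_n \ge B_j \ge -\delta n > B_t$ for all $t > n$,
and so $H_n = H$.

Finally, suppose that $\theta$ is rigid.

\begin{claim}\label{claim:livsic}
The function $H$ is local.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:livsic}]
\renewcommand{\qedsymbol}{$\Diamond$}
Draw $x$ according to $\mu$. Let $x'$ copy $x_0 \ldots x_n$ and then continue from
$x_n$ independently. Then $x'$ also has the distribution $\mu$. Let $\Delta_n(g)$
be the probability of $g(x) \ne g(x')$. We have
\[
e_n(g) \le \Delta_n(g) \le 2e_n(g)\,.
\]
The upper bound is a union bound. For the lower bound, let $p_v$ be the
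conditional probability of $g = v$ given the common prefix, and note that
$1 - \max_v p_v \le 1 - \sum_v p_v^2$.

By stationarity, shifting the pair drawn for $n+1$ produces the pair drawn for
$n$. Together with $H \circ \sigma = H - f$, this gives
\[
\Delta_n(H) = \Delta_{n+1}(H \circ \sigma) \le \Delta_{n+1}(H) + \Delta_{n+1}(f)\,.
\]
We iterate this inequality. As $\Delta_m(H) \le 2e_m(H) \to 0$, we obtain
$\Delta_n(H) \le \sum_{m>n} \Delta_m(f)$, which is rapid.
\end{proof}

By the claim, the event $Z = \psi \cap \{H = 0\}$ is local. Almost surely,
$B_j = H - H \circ \sigma^j$ for all $j$. Hence a $\psi$-position $j$ satisfies
$B_j = H$ iff $Z$ holds at $j$. The supremum $H$ is attained, so $\mu(Z) > 0$.
Moreover, $H_n < H$ means that $Z$ holds at none of the positions $0,\ldots,n$.
This has rapid measure by Lemma~\ref{lem:conc}.
\end{proof}

\subsection{Evaluation on a Prefix}

Give the root of the syntax tree of $\Phi$ depth $1$, and let $h$ be the maximal
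depth. For $n \ge 1$, we define an event $\Phi^{[n]}$ that depends only on
$x_0 \ldots x_{hn}$. It is false if $x_{hn}$ lies in no component. If
$x_{hn} \in C$, we assign to each node of depth $d$ a truth value at the positions
$0,\ldots,dn$, proceeding bottom-up:
\begin{itemize}
\item Letters, Boolean connectives, and $\X$ follow their usual rules.
\item An until that is unbounded in $C$ is true at all positions.
\item Every other until follows its usual rule, but may only use occurrences of
its target at positions up to $(d+1)n$.
\end{itemize}
Then $\Phi^{[n]}$ holds if the root is true at position $0$.

\begin{lemma}\label{lem:prefix}
For every formula $\Phi$ and state $s$, the sequence
$\Pr_s(\Phi \mathbin{\triangle} \Phi^{[n]})$ is rapid. In particular, $\Phi$ is local
in every component.
\end{lemma}

\begin{proof}
We use induction on $\Phi$. All proper subformulas are local, so
Lemma~\ref{lem:early} is available for every until in $\Phi$. Let
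$m = \lfloor n/2 \rfloor$. Except with probability at most $\tau_m$, the state
$x_m$ lies in some component $C$. Consider an until $\theta$ in $\Phi$.

If $\theta$ is unbounded in $C$, then almost surely $H(\sigma^m(x)) = \infty$. By
(\ref{eq:rec}), $H$ is then infinite at all positions, and $\theta$ holds
everywhere.

Otherwise, let $i \le hn$. By (\ref{eq:late}), the probability that $x_m \in C$
and $n < W(\sigma^i(x)) < \infty$ is at most $\kappa\,\mu_C(H_{n-m} < H)$. By
Lemma~\ref{lem:early}, the sum of these bounds over all such $\theta$, $C$, and $i$
is rapid.

On the remaining runs, a bottom-up induction shows that all assigned truth values
are correct. Indeed, if an until of depth $d$ that is not unbounded holds at a
position $i \le dn$, then it holds because of a position at most
$i + n \le (d+1)n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptime}]
The algorithm has the types of all untils in all components built in, as well as
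a constant $K$ with
$\Pr_\M(\Phi \mathbin{\triangle} \Phi^{[n]}) \le K \cdot 2^{-n^{1/K}}$ for all $n$.
It returns $\Pr_\M(\Phi^{[n]})$ for $n = (k+K)^K$. The error is at most $2^{-k}$.

The event $\Phi^{[n]}$ can be evaluated in one scan from position $hn$ down to
position $0$. The memory holds $C$, one truth value per node, and one number per
until. For an until of depth $d$, this number is $-\infty$ beyond position
$(d+1)n$ and is updated by (\ref{eq:rec}) from there on. If finite, it is a
multiple of a fixed fraction $1/q$ and has absolute value at most $hn$. As $\Phi$
is fixed, there are only polynomially many memory contents. For $i = hn, \ldots, 0$
and each state $s$, we compute the distribution of the memory content at position
$i$ given $x_i = s$. Each step uses the distributions for $i+1$ and the matrix
$P$. All probabilities have $O(n)$ bits, so this takes time polynomial in $n$.
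\end{proof}

\section{Degrees of Undecidability (Proof of Theorem~\ref{thm:degree})}
\label{sec:degree}

\subsection{Upper Bounds}\label{sec:upper}

We use the oracle to construct, bottom-up, approximators that do not themselves
consult the oracle. The approximator for $\Phi$ solves the first task. It also
turns $\Pr_\M(\Phi) < \lambda$ into a $\Sigma^0_1$-statement, so one more query
solves the second task. Suppose that we have approximators for $\phi$ and $\psi$.
By Lemma~\ref{lem:step}, we need a horizon procedure for
$\theta = \phi \fU{r} \psi$ and each component $C$.

For (a), the statement $\mu_C(\psi) > 0$ is $\Sigma^0_1$. Thus, $\emptyset'$ tells us
whether $(C,\psi)$ is a null pair, and we proceed as in the proof of
Theorem~\ref{thm:approx}.

For (b), note that $\theta$ is unbounded in $C$ iff
$\forall m\, \exists n: \mu_C(H_n > m) > \frac12$. This $\Pi^0_2$-statement is decided
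by $\emptyset''$. If it is true, we use Lemma~\ref{lem:search}. If not, then by
Lemmas~\ref{lem:early} and~\ref{lem:prefix} there is a $K$ such that
\[
\mu_C(H_n < H_{n'}) \le K \cdot 2^{-n^{1/K}} \qquad\text{for all } n' \ge n \ge 1\,.
\]
This is a $\Pi^0_1$-property of $K$, so the oracle finds such a $K$. Letting
$n' \to \infty$, we get the same bound for $\mu_C(H_n < H)$, and hence a horizon
procedure.

\subsection{From Counter Machines to the Fair Coin}

A \emph{counter machine} has finitely many counters, finitely many locations, and
a finite set $T$ of transitions. One location is initial, and some are final. A
transition $t$ leads from one location to another. It has an effect
$\eff_z(t) \in \{-1,0,1\}$ on each counter $z$, and it may \emph{test} some counters.
For a sequence $\pi = t_1 \ldots t_k$ with $k \ge 1$, let
$\val_z(i) = \eff_z(t_1) + \cdots + \eff_z(t_i)$. We call $\pi$ a \emph{successful
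computation} if it is a path from the initial location to a final one, all values
$\val_z(i)$ are nonnegative, and $\val_z(i) = 0$ whenever $t_i$ tests $z$.

Counter machines simulate Turing machines, so the existence of a successful
computation is $\Sigma^0_1$-hard \cite{Minsky67}. The existence of infinitely many
is $\Pi^0_2$-hard. To see this, let the machine guess an input and then simulate a
deterministic Turing machine on it; halting on infinitely many inputs is
$\Pi^0_2$-complete \cite{Soare87}.

\paragraph{Idea of Encoding.}
We write a computation backwards and close it with a marker. Counter values then
become balances up to the marker. In a random word, however, every marker recurs.
There is no unique reference position as in \cite{BDL20}, and an until might be
satisfied by a marker that comes much later. We therefore check the counters with
\emph{negated} untils only. These constrain all later markers and, in particular,
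the first one. The counted positions are so rare that, with positive probability,
the other markers do no harm.

\paragraph{Codewords.}
Fix a machine. Let $\Gamma = T \cup \{\bar t : t \in T\} \cup \{\$\}$ and
$\ell = \max(|\Gamma| + 4,\, 5000)$. The \emph{codewords} are the words
\[
aa\,b^i\,a\,b^{\ell-3-i} \qquad (1 \le i \le \ell-4)
\]
of length $\ell$. A codeword contains $aa$ only at its beginning and ends with $b$.
Hence two occurrences of codewords never overlap. We assign distinct codewords to
the elements of $\Gamma$. For $\gamma \in \Gamma$, let $\at{\gamma}$ be the LTL
formula saying that the codeword of $\gamma$ starts at the current position. We
let $\at{A} = \bigvee_{\gamma \in A} \at{\gamma}$ for $A \subseteq \Gamma$, and
$\fin = \at{\$}$. For $\pi = t_1 \ldots t_k$, the word $\enc(\pi)$ consists of one
letter $b$ followed by the codewords of
\[
t_k\,\bar t_k\; t_{k-1}\,\bar t_{k-1} \ldots t_1\,\bar t_1\; \$\,.
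\]
The \emph{excess} of a finite or infinite word $v$ is
\[
\exc(v) = \sup_{j \in \N} \Bigl( |\{i < j : \text{a codeword starts at position $i$ of $v$}\}|
- \frac{j}{2\ell} \Bigr) \ge 0\,.
\]
We call $v$ \emph{sparse} if $\exc(v) = 0$.

\paragraph{The Formula $\valid$.}
For $t \in T$, let $\mathit{Pre}(t)$ contain the transitions that enter the source
of $t$, and also $\$$ if this source is initial. Let $T_{\mathrm{fin}}$ contain the
transitions that enter a final location. The shape of an encoding is described by
\[
\mathit{shape} = b \wedge \X\at{T_{\mathrm{fin}}} \wedge
\Bigl( \Bigl( \bigwedge_{t \in T}
\bigl(\at{t} \Rightarrow \X^\ell \at{\bar t}\bigr) \wedge
\bigl(\at{\bar t} \Rightarrow \X^\ell \at{\mathit{Pre}(t)}\bigr) \Bigr) \U \fin \Bigr)\,.
\]
For each counter $z$, we define
\begin{align*}
A_z^+ &= \{t : \eff_z(t) \ge 0\} \cup \{\bar t : \eff_z(t) = 1\}\,, &
\mathit{le}_z &= \neg\bigl(\at{A_z^+} \fU{1/(2\ell)} \fin\bigr)\,,\\
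A_z^- &= \{t : \eff_z(t) \le 0\} \cup \{\bar t : \eff_z(t) = -1\}\,, &
\mathit{ge}_z &= \neg\bigl(\at{A_z^-} \fU{1/(2\ell)} \fin\bigr)\,,
\end{align*}
and we let
\[
\valid = \mathit{shape} \wedge \Bigl( \Bigl( \bigwedge_{t \in T} \Bigl( \X\at{t} \Rightarrow
\bigwedge_z \mathit{ge}_z \wedge \bigwedge_{z \text{ tested by } t} \mathit{le}_z
\Bigr) \Bigr) \U \fin \Bigr)\,.
\]

\begin{lemma}\label{lem:valid}
The following hold, where the words in (a) and (b) may contain letters other than
$a$ and $b$.
\begin{itemize}
\item[(a)] Every model of $\valid$ starts with $\enc(\pi)$ for a successful
computation $\pi$.
\item[(b)] If $\pi$ is a successful computation and $v$ is a sparse infinite word,
then $\enc(\pi)\,v \models \valid$.
\item[(c)] The fair coin produces a sparse word with positive probability.
\end{itemize}
\end{lemma}

\begin{proof}
As codewords do not overlap, $\mathit{shape}$ holds iff the word starts with
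$\enc(t_1 \ldots t_k)$ for a path from the initial location to a final one.
Consider such a word. The codewords of $t\,\bar t$ have total length $2\ell$ and
contain $1 \pm \eff_z(t)$ positions satisfying $\at{A_z^\pm}$. They thus contribute
$\pm\eff_z(t)$ to the balance of $\at{A_z^\pm} \fU{1/(2\ell)} \fin$. Starting from the
position just before the codeword of $t_i$, the balance at the first
$\fin$-position is
\[
\pm\val_z(i) - \frac{1}{2\ell}\,.
\]
It is negative iff $\pm\val_z(i) \le 0$. So $\mathit{ge}_z$ implies $\val_z(i) \ge 0$,
and $\mathit{le}_z$ implies $\val_z(i) \le 0$. This proves (a).

In (b), all further $\fin$-positions lie in $v$. The codeword of $\$$ contributes
$-\frac12$ to the balance, and every prefix of $v$ contributes at most $0$. Hence a
balance that is negative at the first $\fin$-position is negative at all of them.

For (c), a codeword starts at a given position with probability
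$(\ell-4)2^{-\ell} < \frac{1}{2\ell}$. By (E1), the excess is almost surely finite.
So there is an integer $E$ such that $\exc(v) \le E$ has positive probability. For
such $v$, the word $b^{2\ell E}v$ is sparse.
\end{proof}

If the machine has a successful computation, then $\valid$ has positive
probability, and $\F\valid$ has probability $1$ by (E1). Otherwise, $\F\valid$ is
unsatisfiable. This completes the proof of Theorem~\ref{thm:degree}(a).

\subsection{From Counter Machines to the Clocked Coin}

We now read $a$ and $b$ as conditions on the first coordinate. Let $\tick$ denote
the second coordinate, and also the formula saying that it is $1$. We use the
clock to build a balance that does not fluctuate between encodings. It lets us
compare the lengths of computations that are arbitrarily far apart. Let
\[
\alpha = \bigvee_{d=1}^{\ell} \X^d \at{\Gamma}\,, \qquad
\beta = \alpha \fU{1/2} \alpha\,, \qquad
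\chi = \alpha \vee (\tick \wedge \neg\X\beta)\,,
\]
and define two functions on runs:
\[
c = \sup_{j \in \N} \bigl(2\,|\{i < j : \alpha \text{ holds at } i\}| - j\bigr)\,, \qquad
g = c + \bigl((c + \tick) \bmod 2\bigr)\,.
\]
The probability of $\alpha$ is at most $\ell^2 2^{-\ell} < \frac12$. So almost surely
$c$ is finite at all positions, and we only consider such runs. As in the example
of Section~\ref{sec:logic}, $\beta$ holds iff $c \ge 1$.

\begin{lemma}\label{lem:height}
The difference $g - g \circ \sigma$ is $1$ if $\chi$ holds, and $-1$ otherwise.
Consequently, $(\neg\chi) \fU{1/2} \psi$ holds iff $\psi$ holds at some position $j$
with $g \circ \sigma^j \ge g$.
\end{lemma}

\begin{proof}
If $\alpha$ holds, then $c = c \circ \sigma + 1$ and $\chi$ is true. If
$\neg\alpha \wedge \X\beta$ holds, then $c = c \circ \sigma - 1$ and $\chi$ is false.
In both cases, the shift preserves the parity of $c + \tick$, so $g$ changes as $c$
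does. In the remaining case, $c = c \circ \sigma = 0$. Then $g = \tick$ and
$g \circ \sigma = 1 - \tick$, and $\chi$ holds iff $\tick = 1$.

By telescoping, the balance of the until at $j$ is $(g \circ \sigma^j - g)/2$.
\end{proof}

Let $\valid' = \valid \wedge \bigl((\neg\fin) \U (\fin \wedge \neg\beta)\bigr)$. Suppose
that $\valid'$ holds at a position $i$, with a computation of length $k$. Then
$c = 0$ at the next $\fin$-position, and $\alpha$ holds at the $2\ell k + 1$
positions from $i$ up to there. Hence $g \in \{2\ell k+1,\, 2\ell k+2\}$ at $i$. If
$i \ge 1$, then $\alpha$ also holds at $i-1$, where $g$ is therefore larger by one.
Position $i-1$ does not satisfy $\valid'$, because position $i$ carries $b$.

Lemma~\ref{lem:valid}(b) remains true for $\valid'$. Indeed, if $v$ is sparse, its
$m$-th codeword starts at distance at least $2\ell m$ from the $\fin$-position of
$\enc(\pi)$. From this position on, $\alpha$ can only hold at the $\ell$ positions
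before each such start. Hence it holds at no more than half of the positions of
any prefix, and $c = 0$.

Now consider
\[
\Psi = \X\F\valid' \wedge
\G\Bigl(\X\valid' \Rightarrow \bigl((\neg\chi) \fU{1/2} \valid'\bigr)\Bigr)\,.
\]
By Lemma~\ref{lem:height}, it says that $\valid'$ holds at some position $i \ge 1$,
and that each such position is followed by one with a strictly larger value of
$g$. If there are finitely many successful computations, these values are
bounded, and $\Psi$ has probability $0$. If there are infinitely many, their
lengths are unbounded. By Lemma~\ref{lem:valid} and (E1), each of them almost
surely occurs at infinitely many $\valid'$-positions, and $\Psi$ has probability
$1$. This completes the proof of Theorem~\ref{thm:degree}(b).

\begin{remark}
Neither hypothesis of Theorem~\ref{thm:approx} can be dropped. For the null pairs,
this is Theorem~\ref{thm:degree}(a). If the theorem held for the clocked coin,
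then $\emptyset'$ could determine the null pairs bottom-up as in
Section~\ref{sec:upper}, and would thus decide a $\Pi^0_2$-hard problem. Moreover,
the only target of $\valid$ is the LTL formula $\fin$. So positivity of the
probability remains undecidable under the hypothesis of
Corollary~\ref{cor:approx}, even for the fair coin.
\end{remark}

\section{Random Finite Words (Proof of Theorem~\ref{thm:limit})}
\label{sec:limit}

In a finite word, the end of the word can take over the role of the clock. Call a
word \emph{balanced} if it contains equally many $a$ and $b$. In $w\#^\omega$, the
formula
\[
\mathit{zero} = (a \fU{1/2} \#) \wedge (b \fU{1/2} \#)
\]
holds exactly where the remaining suffix of $w$ is balanced. We only consider
encodings whose marker starts at such a position. The letters between two of
these markers cancel out.

\subsection{The Formula}

We use a machine that works in rounds. In round $m$, it multiplies a counter,
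initially set to $1$, by $m$ through repeated addition. It then either starts the
next round or stops in the final location number $m \bmod 2$. This is its only
choice. Its successful computations are thus $\pi_1, \pi_2, \ldots$, where $\pi_m$
has $\Theta(m!)$ steps. The lengths $L_m = |\enc(\pi_m)|$ increase strictly, and
$L_{m+1}/L_m \to \infty$.

For $d \in \{0,1\}$, let $T_d$ contain the transitions that enter the final
location number $d$. We define
\begin{align*}
\good_d &= \valid \wedge \X\at{T_d} \wedge \bigl((\neg\fin) \U (\fin \wedge \mathit{zero})\bigr)\,,\\
\mathit{top}_d &= \good_d \wedge \neg(a \fU{1/2} \good_{1-d})\,,\\
\Phi &= (\neg\mathit{top}_0) \U \mathit{top}_1\,.
\end{align*}
A position is \emph{good} if it satisfies $\good_0 \vee \good_1$.

\begin{lemma}\label{lem:longest}
Suppose that $\pi_m$ is the longest computation encoded at a good position of
$w\#^\omega$. Then $w\#^\omega \models \Phi$ iff $m$ is odd.
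\end{lemma}

\begin{proof}
Every codeword contains exactly three letters $a$. Consider a good position with a
computation of length $k$. In the suffix starting there, the number of $b$ exceeds
the number of $a$ by $1 + 2k(\ell-6)$. Hence $a \fU{1/2} \good_d$ holds there iff, at
this or a later position, $\good_d$ holds with a computation of length at least $k$.

Let $i$ be a good position encoding $\pi_m$, and let $d = m \bmod 2$. Then
$\mathit{top}_d$ holds at $i$, and $\mathit{top}_{1-d}$ holds at no position up to $i$.
The statement follows.
\end{proof}

\subsection{The Longest Computation in a Random Word}

Together with Lemma~\ref{lem:longest}, the next lemma shows that $p_n$, for
$n = 2^{12L_m}$, tends to $1$ along odd $m$ and to $0$ along even $m$. This proves
Theorem~\ref{thm:limit}.

\begin{lemma}
Let $n = 2^{12L_m}$, and let $w \in \{a,b\}^n$ be uniformly random. With probability
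tending to $1$ as $m \to \infty$, the longest computation encoded at a good position
of $w\#^\omega$ exists and is $\pi_m$.
\end{lemma}

\begin{proof}
Write $L = L_m$, and recall that $\ell$ is a constant. The encoding of some
$\pi_{m'}$ with $m' > m$ occurs in $w$ with probability at most
$2n \cdot 2^{-L_{m+1}}$, which tends to $0$. It remains to find $\enc(\pi_m)$ at a
good position. Let $E = 48L/\ell$.

\begin{claim}\label{claim:excess}
With probability at least $1 - 2/n$, every suffix of $w$ has excess at most $E$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:excess}]
\renewcommand{\qedsymbol}{$\Diamond$}
If a suffix has a larger excess, then for some $k > E$ there are $k$ codewords
starting in its first $2\ell k$ positions. Codewords do not overlap, so for a given
suffix and a given $k$ this has probability at most
\[
\binom{2\ell k}{k} (\ell\, 2^{-\ell})^k \le (6\ell^2 2^{-\ell})^k \le 2^{-\ell k/2}\,.
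\]
The sum over $k > E$ is at most $2 \cdot 2^{-\ell E/2} = 2/n^2$, and there are $n$
nonempty suffixes.
\end{proof}

Let $N$ be the least multiple of $1000$ with $N \ge 2\ell(E+2) = 96L + 4\ell$. A
\emph{buffer} is a word $a^{\ell-6}y$ in which $y$ is a concatenation of $N/1000$
balanced words of length $1000$.

\begin{claim}\label{claim:buffer}
If $u$ is a buffer and $v$ is a balanced word with $\exc(v) \le E$, then the first
position of $\enc(\pi_m)\,u\,v\,\#^\omega$ is good.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:buffer}]
\renewcommand{\qedsymbol}{$\Diamond$}
The codeword of $\$$ followed by $uv$ is balanced, so $\mathit{zero}$ holds at the
first $\fin$-position. By Lemma~\ref{lem:valid}(b), it remains to show that $uv$ is
sparse. Every codeword contains at least $(\ell-3)/2 > 1000$ consecutive letters
$b$, whereas $u$ does not. So at most one codeword starts in $u$, and it does so
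within the last $\ell$ positions. The number of codewords starting before position
$j$ of $uv$ is therefore $0$ for $j \le |u| - \ell$, at most $1$ for $j \le |u|$, and
at most $1 + E + (j - |u|)/(2\ell)$ for $j > |u|$. As $|u| \ge 2\ell(E+2)$, it never
exceeds $j/(2\ell)$.
\end{proof}

We generate an endless sequence of random letters from right to left and let $w$
consist of the $n$ rightmost ones. An \emph{attempt} starts when the word generated
so far is balanced. It draws the next $R = L + (\ell-6) + N$ letters, and it
\emph{succeeds} if they form $\enc(\pi_m)\,u$ for a buffer $u$. Afterwards, we wait
until the word is balanced again and start the next attempt.

A random word of length $1000$ is balanced with probability at least
$1/1001 \ge 2^{-10}$. Independently of the past, an attempt thus succeeds with
probability at least $2^{-L-\ell-N/100}$. For large $m$, this is at least $2^{-2L}$.
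With probability tending to $1$, one of the first $2^{3L}$ attempts succeeds.

After an attempt, the numbers of $a$ and $b$ differ by at most $R = O(L)$. By the
reflection principle, a simple random walk that starts within distance $R$ of $0$
avoids $0$ for $s$ steps with probability $O(R/\sqrt{s})$. So the probability that
one of the first $2^{3L}$ waiting periods exceeds $2^{8L}$ is $O(L\,2^{-L})$. If none
does, these attempts use at most $2^{3L}(2^{8L} + R) \le n$ letters for large $m$,
and hence lie in $w$. By Claims~\ref{claim:excess} and~\ref{claim:buffer}, with
probability tending to $1$, the successful attempt places $\enc(\pi_m)$ at a good
position.
\end{proof}

\end{document}
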